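\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nmax}{N_{\mathsf{max}}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Private Information Retrieval From Arbitrarily Coded Edge Caches: The Large-Library Backhaul Rate Under Exchangeable Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far caching at small-cell base stations (SBSs) can reduce the backhaul usage when requests must be hidden from any $T$ colluding SBSs. Kumar \emph{et al.} optimized one protocol for this setting over maximum distance separable placements. Here, the caches may hold arbitrary functions of the whole library, and the user may interact with the SBSs in range before a trusted macro base station supplies what is missing. We consider $F\to\infty$ files, caches of $M$ files, and a download of $\D\le MF^{-\delta}$ files from the SBSs, where $\delta>0$ is fixed and the $\D$ most popular files attract a vanishing share of the requests. In this regime, we determine the minimum backhaul rate when coverage sets of equal size are equally likely, and also for the square grid studied by Kumar \emph{et al.} It is attained by Reed--Solomon codes whose rates depend on the popularity, and uniform placement is in general suboptimal. The converse shows that a private protocol delivers essentially only information that is common to all sets of caches left after removing $T$ of those in range. If users see between $T+1$ and $\Nmax$ SBSs, the worst-case cost of privacy in this regime is a factor of exactly $T+\sum_{k=1}^{\Nmax-T}1/k$ in cache size. For general topologies and bounded $\D$, results of K\"uhne and Yashfe together with our converse show that it is undecidable whether a given backhaul rate is asymptotically achievable.
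\end{abstract}

\section{Introduction}

Small-cell base stations (SBSs) equipped with caches can serve requests that would otherwise cross the backhaul. Coding makes these caches additive: if a file is stored with a maximum distance separable (MDS) code, every SBS in range contributes new symbols of it \cite{Sha13,Bio15}. The SBSs, however, also learn what the user asks for.

Private information retrieval (PIR) \cite{Cho98} removes this leakage. Its download cost is known for replicated servers \cite{Sun17} and for noncolluding MDS-coded servers \cite{Ban18}. Coded servers that collude are treated in, e.g., \cite{Fre17,Sun18,Hol19,Sun26}. The tradeoff between storage and download was determined for uncoded storage in \cite{Att18} and bounded for general storage in \cite{Tia20,Guo20}. In these works, the servers have to deliver the entire file. A cellular user instead meets a random set of caches, may obtain only a part of the file from them, and requests some files more often than others.

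Kumar, Graell i Amat, Rosnes, and Senigagliesi \cite{Kum18} introduced PIR for this scenario, with $T$ colluding spy SBSs and a trusted macro base station (MBS). They posed the problem of minimizing the backhaul rate, designed a protocol for MDS codes of several rates, and proved that for this protocol all cached files should use the same rate. A probabilistic placement with a weaker privacy guarantee was later optimized in \cite{Has22}. These results concern particular families of schemes. They leave open how small the backhaul rate can be, whether coding across files or nonlinear coding helps, and whether privacy really calls for a uniform placement.

In this paper, we answer these questions for large libraries and exchangeable coverage, meaning that coverage sets of equal size are equally likely. The placement is arbitrary, and the exchange with the SBSs may be interactive. We require that the MBS only completes the retrieval, and that the download $\D$ from the SBSs is smaller than the cache size $M$ by some fixed power of the number of files $F$. Some limit on $\D$ is needed, since a user who downloads the entire caches is trivially private. Let $\B$ be the set of SBSs in range and $p_i$ the popularity of file $i$. Up to a vanishing term and the popularity of the $\D$ most popular files, the minimum backhaul rate is the value of the linear relaxation of
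\[
\text{minimize}\quad\sum_{i=1}^F p_i\Pr\bigl(|\B|<k_i+T\bigr)\quad\text{subject to}\quad\sum_{i=1}^F\frac1{k_i}\le M,\qquad k_i\in\{1,2,\ldots\}\cup\{\infty\}
\]
(Theorems~\ref{th:ach} and~\ref{th:conv}). The same holds for the square grid of \cite{Kum18}, even if the placement exploits the geometry (Proposition~\ref{prop:grid}). The formula yields the worst-case increase in cache size caused by privacy (Corollary~\ref{cor:price}). We also show that, on general topologies, it is undecidable whether a given backhaul rate is asymptotically achievable with bounded $\D$ (Corollary~\ref{cor:und}).

The main work lies in the converse. It is known that spies act somewhat like erasures: the PIR capacity of an $(n,k)$ MDS code vanishes for large libraries if $n<k+T$ \cite{Sun18}, and a small download forces any $n-1$ of $n$ servers to store nearly the whole library \cite{Tia20}. This reasoning suggests that $b$ caches can privately deliver at most $(b-T)M$ files' worth of content. Under random coverage, that bound can overestimate the backhaul savings by an unbounded factor. We prove a stronger statement (Theorem~\ref{th:common}): a \emph{single} random variable accounts for nearly everything that is delivered, and it is approximately common, in the sense of G\'acs and K\"orner \cite{Gac73}, to all subsets of $b-T$ caches. With this variable at hand, we can apply the telescoping argument known from priority encoding and multilevel diversity coding \cite{Alb96,Yeu99}.

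Notation: We write $[N]=\{1,\ldots,N\}$, $Z_{\cS}=(Z_n)_{n\in\cS}$, and $h_K=\sum_{k=1}^K1/k$. Entropy and mutual information are denoted by $\Ent$ and $\I$. All random variables take finitely many values. Information and message lengths are measured in files, so one file has entropy $1$.

\section{System Model}\label{sec:model}

The network consists of an MBS and $N$ SBSs. The library contains independent files $W_1,\ldots,W_F$, each made of $L$ independent uniform symbols from a finite alphabet. The alphabet and $L$ are design parameters and may depend on $F$.

\subsection{Content Placement}

Let $\Omega$ denote the library together with any randomness used to fill the caches. SBS $n$ stores a function $Z_n$ of $\Omega$ with $\Ent(Z_n)\le M$, where $M>0$. No other structure is assumed.

\subsection{File Request}

File $i$ is requested with probability $p_i$, where $p_1\ge\cdots\ge p_F$. Let $P(x)$ be the popularity of the $x$ most popular files, interpolated linearly between integers and equal to $1$ for $x\ge F$. Thus,
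\begin{equation}\label{eq:P}
0\le y_i\le1\ \text{ and }\ \sum_iy_i\le x\quad\Longrightarrow\quad\sum_ip_iy_i\le P(x).
\end{equation}
The set $\B\subseteq[N]$ of SBSs in range is independent of the request and of $\Omega$. We call its distribution $\pi$ the \emph{topology}, and write $\gamma_b=\Pr(|\B|=b)$ and $\bg_b=\Pr(|\B|\ge b)$. The topology is \emph{exchangeable} if $\pi(\B)$ depends only on $|\B|$. Any deployment becomes exchangeable if the $N$ cache contents are assigned to the sites in uniformly random order.

A \emph{protocol on $\B$} works as follows. A user who wants file $i$ draws a seed $Q$ independent of $\Omega$ and sends a sequence of queries to SBSs in $\B$. Each query, its addressee, and the decision to stop are functions of $i$, $Q$, and the earlier answers. An answer of SBS $n$ is a function of $Z_n$ and of the queries it has received for this request. The \emph{transcript} $X_i$ consists of $Q$ and all answers. It is a function of $Q$ and $Z_{\B}$.

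The user then sends $i$ and the transcript to the MBS, which knows $\Omega$. From the reply, the user must recover $W_i$ without error. Answers and replies are encoded with prefix-free codes, and uploads are not charged. The \emph{backhaul rate} $\R$ is the average length of the reply of the MBS. The \emph{edge rate} $\D$ is the average total length of the answers of the SBSs.

\subsection{Private Information Retrieval and Problem Formulation}

Fix $1\le T<N$. The \emph{view} of a set $\T$ of SBSs lists the queries and answers of each of its members.

\begin{definition}\label{def:priv}
A protocol on $\B$ is private if, for every $\T\subseteq\B$ with $|\T|\le T$, the conditional distribution of the view of $\T$ given $\Omega$ does not depend on $i$. A PIR scheme consists of a placement, a private protocol on every $\B$ with $\pi(\B)>0$, and the reply rule of the MBS.
\end{definition}

For nonadaptive queries, this is the usual requirement that the queries to $\T$ be independent of $i$, as in \cite{Kum18}. For adaptive queries, it allows the spies to know the library. Nothing weaker suffices if a protocol is used twice. Indeed, let $a_i(\Omega)$ be the conditional probability of a given view. If the probability $\E[a_ia_j]$ of seeing this view in two independent runs does not depend on the requests $(i,j)$, then $\E[(a_i-a_j)^2]=0$.

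We seek the smallest $\R$ among PIR schemes with $\D\le MF^{-\delta}$, for fixed $\delta>0$ and large $F$. For $M$ proportional to $F$, this covers every bounded edge rate, and even edge rates such as $F^{0.99}$.

\section{Private Information Retrieval Protocol}\label{sec:protocol}

The protocol in this section uses standard linear masking, as in \cite{Cho98,Fre17}. In \cite{Kum18}, the number of queries is fixed, and the MBS answers those for which no SBS is available. Here, the queries are adapted to $\B$, and the MBS sends the missing symbols directly.

\subsection{Query Construction}

Suppose that the library is a vector over a finite field and that SBS $n$ can evaluate on it the linear forms in a space $\mathcal Z_n$. For $|\B|>T$, define
\[
\mathcal V_{\B}=\bigcap_{\cS\subset\B,\ |\cS|=|\B|-T}\ \sum_{n\in\cS}\mathcal Z_n .
\]

\begin{lemma}\label{lem:lin}
The value of any form $v\in\mathcal V_{\B}$ can be retrieved by downloading one symbol from each SBS in $\B$, in such a way that the joint distribution of any $T$ queries does not depend on $v$.
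\end{lemma}
\begin{IEEEproof}
Draw $(u_n)_{n\in\B}$ uniformly among the tuples with $u_n\in\mathcal Z_n$ and $\sum_nu_n=v$. Ask SBS $n$ for the value of $u_n$, and add the answers. For each $\T\subset\B$ of size $T$, some admissible tuple vanishes on $\T$. Subtracting it maps the admissible tuples for $v$ bijectively to those for $0$ and leaves the queries to $\T$ unchanged.
\end{IEEEproof}

\subsection{Layered Placement}

Let $K=N-T$, and define the linear program
\begin{equation}\label{eq:LP}
\R^*(M)=\min_{x_{i,k}\ge0}\ 1-\sum_{i=1}^Fp_i\sum_{k=1}^K\bg_{k+T}\,x_{i,k}
\qquad\text{s.t.}\quad\sum_{k=1}^Kx_{i,k}\le1\ \ \forall i,\quad\sum_{i=1}^F\sum_{k=1}^K\frac{x_{i,k}}k\le M.
\end{equation}

\begin{theorem}\label{th:ach}
For every topology, popularity distribution, $F$, $M$, and $\eps>0$, there is a linear nonadaptive PIR scheme with $\R\le\R^*(M)+\eps$ and $\D\le\E|\B|$.
\end{theorem}
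\begin{IEEEproof}
Take a rational feasible point within $\eps$ of the optimum, a field with at least $N$ elements, and a suitably divisible $L$. Encode a fraction $x_{i,k}$ of file $i$ with an $(N,k)$ Reed--Solomon code, and give each SBS one symbol of each codeword. This respects the cache size. The symbols encoded with dimension $k\le|\B|-T$ belong to $\mathcal V_{\B}$.

If $|\B|>T$, the user applies Lemma~\ref{lem:lin} once for each of the $L$ symbols of the requested file, with independent randomness. For a symbol that is uncached or encoded with $k>|\B|-T$, it uses $v=0$ and obtains the symbol from the MBS. If $|\B|\le T$, it contacts only the MBS. A symbol encoded with dimension $k$ therefore avoids the backhaul with probability $\bg_{k+T}$.
\end{IEEEproof}

\subsection{Example}

Let $N=3$ and $T=1$. With $(x_{i,1},x_{i,2})=(1/3,2/3)$, file $i$ occupies $2/3$ of a file in each cache. Two SBSs privately deliver a third of it, and three SBSs deliver all of it. The same performance results from cutting the file into three parts and storing each part, uncoded, on a different pair of SBSs. In this second placement, different pairs deliver different parts. A converse can therefore not assume that files are divided into layers shared by all users, as they are in \cite{Alb96,Yeu99}.

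\section{Backhaul Rate Analysis: Exchangeable Coverage}\label{sec:exch}

\subsection{Private Retrieval and Common Information}

For linear placements, the content in $\mathcal V_{\B}$ survives the loss of any $T$ caches. The next theorem provides an object with this property for every placement, and shows that a private protocol delivers little beyond it.

\begin{theorem}\label{th:common}
For all integers $b>T\ge1$ and all $\eps,\delta\in(0,1)$, there is an $F_0$ with the following property. Let $F\ge F_0$. Consider any placement with cache size $M$, and any private protocol on a set $\B$ of $b$ SBSs with $\Ent(X_i|Q)\le MF^{-\delta}$ for all $i$. Then there is a random variable $G$, jointly distributed with $\Omega$, such that
\begin{align}
\I(G;\Omega|Z_{\cS})&\le\eps M\qquad\text{for all }\cS\subset\B\text{ with }|\cS|=b-T,\label{eq:G1}\\
\sum_{i=1}^F\I(W_i;X_i|G)&\le\eps M,\label{eq:G2}
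\end{align}
where the seeds are independent of $(\Omega,G)$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The following lemma is the form in which privacy enters the converse.

\begin{lemma}\label{lem:view}
Consider a private protocol on $\B$. Let $\T\subseteq\B$ with $|\T|\le T$, let $\cS=\B\setminus\T$, and let $U_i$ be the view of $\T$ when file $i$ is requested. If the seed is independent of $(\Omega,V)$, then $X_i$ and $(\Omega,V)$ are conditionally independent given $(U_i,Z_{\cS})$. Moreover, $\I(X_i;\Omega|Z_{\cS},V)$ does not depend on $i$.
\end{lemma}
\begin{IEEEproof}
For fixed $i$, a transcript $x$ determines all queries, and hence the view $u(x)$. Given $(\Omega,V)$, the probability of $x$ is the probability of its seed, multiplied for each $n\in\B$ by the indicator that the answers of SBS $n$ in $x$ are consistent with $Z_n$. This product has the form $a(x,Z_{\cS})\,c(u(x),\Omega)$, which gives the conditional independence. Hence, $\I(X_i;\Omega|Z_{\cS},V)=\I(U_i;\Omega|Z_{\cS},V)$. By privacy, the distribution of $(\Omega,V,U_i)$ does not depend on $i$.
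\end{IEEEproof}

We next collect the consequences for a PIR scheme on an arbitrary topology.

\begin{lemma}\label{lem:scheme}
Fix $N$, $T$, $\pi$, and $\eps,\delta\in(0,1)$, and let $F$ be sufficiently large. For every PIR scheme with $\D\le MF^{-\delta}$, there are numbers $f_i(\B)\in[0,1]$ and random variables $G_{\B}$, indexed by the sets $\B\subseteq[N]$ with $|\B|>T$, such that $f_i(\B)$ is nondecreasing in $\B$ and
\begin{equation}\label{eq:hit}
1-\R\le\sum_{|\B|>T}\pi(\B)\sum_ip_if_i(\B)+P(\D).
\end{equation}
Furthermore, with $f(\B)=\sum_if_i(\B)$, all subsets $\cS,\cS'\subset\B$ of size $|\B|-T$, equal or not, satisfy
\begin{align}
\I(G_{\B};\Omega)&\ge f(\B)-\eps M,\qquad\I(G_{\B};\Omega|Z_{\cS})\le\eps M,\label{eq:GB}\\
\I(Z_{\cS};Z_{\cS'})&\ge f(\B)-3\eps M.\label{eq:pair}
\end{align}
The term $P(\D)$ can be omitted if $\gamma_1=\cdots=\gamma_T=0$.
\end{lemma}
\begin{IEEEproof}
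For $\pi(\B)>0$, let $X_{i,\B}$ be the transcript of the protocol on $\B$. By privacy, the average length of the answers of each SBS does not depend on $i$. Denote their total by $\D_{\B}$, so that $\sum_{\B}\pi(\B)\D_{\B}=\D$. Since the codes are prefix-free, $\Ent(X_{i,\B}|Q)\le\D_{\B}$, and the reply of the MBS has average length at least $\Ent(W_i|X_{i,\B})$. Hence,
\begin{equation}\label{eq:hit0}
1-\R\le\sum_{\B}\pi(\B)\sum_ip_i\,\I(W_i;X_{i,\B}).
\end{equation}

If $|\B|\le T$, then Lemma~\ref{lem:view} with $\T=\B$, privacy, and the independence of the files give
\[
\sum_i\I(W_i;X_{i,\B})=\sum_i\I(W_i;U_1)\le\I(\Omega;U_1)\le\D_{\B}.
\]
By \eqref{eq:P}, these sets together contribute at most $P(\D)$ to \eqref{eq:hit0}. The empty set contributes nothing.

If $|\B|>T$, run the protocols of all $\B'\subseteq\B$ with $\pi(\B')>0$, using independent seeds. The result is a private protocol on $\B$. Let $X_i$ be its transcript, and set $f_i(\B)=\I(W_i;X_i)$. This gives the monotonicity and \eqref{eq:hit}. Moreover, $\Ent(X_i|Q)\le\sum_{\B'}\D/\pi(\B')\le MF^{-\delta/2}$ for large $F$. Theorem~\ref{th:common}, applied with $\delta/2$, yields a variable $G_{\B}$. It satisfies \eqref{eq:GB}, because
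\[
f(\B)\le\sum_i\I(W_i;G_{\B})+\sum_i\I(W_i;X_i|G_{\B})\le\I(\Omega;G_{\B})+\eps M.
\]
Finally, $\I(G_{\B};Z_{\cS})=\I(G_{\B};\Omega)-\I(G_{\B};\Omega|Z_{\cS})\ge f(\B)-2\eps M$. Inequality \eqref{eq:pair} then follows from $\I(Z_{\cS};Z_{\cS'})\ge\I(G_{\B};Z_{\cS})-\I(G_{\B};Z_{\cS}|Z_{\cS'})$.
\end{IEEEproof}

\subsection{Minimum Backhaul Rate}

\begin{theorem}\label{th:conv}
Fix $N$, $T$, an exchangeable topology, and $\eps,\delta\in(0,1)$. There is an $F_0$ such that, for all $F\ge F_0$ and all popularity distributions, cache sizes, and file sizes, every PIR scheme with $\D\le MF^{-\delta}$ satisfies
\[
\R\ge\R^*(M)-\eps-P(\D).
\]
The term $P(\D)$ can be omitted if $\gamma_1=\cdots=\gamma_T=0$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:scheme} with $\eps'=\eps/N$. For $j\in[K]$, let $z_j$ be the average of $\Ent(Z_{\cS})$ over the subsets of $[N]$ of size $j$. Let $g_j$ and $f_{i,j}$ be the averages of $\I(G_{\B};\Omega)$ and $f_i(\B)$ over the subsets of size $j+T$.

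Fix $\B$ of size $j+T$. For every $\cS\subseteq\B$,
\[
\Ent(Z_{\cS}|G_{\B})=\Ent(Z_{\cS})-\I(G_{\B};\Omega)+\I(G_{\B};\Omega|Z_{\cS}).
\]
The last term is nonnegative, and it is at most $\eps'M$ if $|\cS|=j$. Han's inequality \cite{Han78} states that the average of $\Ent(Z_{\cS}|G_{\B})/|\cS|$ over the subsets of $\B$ of a given size is nonincreasing in that size. We apply it to the sizes $j$ and $j+1$, which is possible since $T\ge1$. Averaging over $\B$ gives
\[
\frac{z_j-g_j+\eps'M}{j}\ge\frac{z_{j+1}-g_j}{j+1}\quad(j<K),\qquad\frac{z_K-g_K+\eps'M}{K}\ge0,
\]
where the second inequality is the nonnegativity of entropy. Put $w_j=1/j-1/(j+1)$ for $j<K$ and $w_K=1/K$, so that $\sum_{j\ge k}w_j=1/k$. Adding the $K$ inequalities yields $\sum_jw_jg_j\le z_1+h_K\eps'M$. Since $z_1\le M$ and $1+h_K\le N$, \eqref{eq:GB} implies
\begin{equation}\label{eq:key}
\sum_{i=1}^F\sum_{j=1}^Kw_jf_{i,j}\le(1+\eps)M.
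\end{equation}

Define $x_{i,k}=f_{i,k}-f_{i,k-1}$, with $f_{i,0}=0$. These numbers are nonnegative by monotonicity, and $\sum_kx_{i,k}\le1$. The left-hand side of \eqref{eq:key} equals $\sum_{i,k}x_{i,k}/k$, so $(x_{i,k}/(1+\eps))$ is feasible in \eqref{eq:LP}. By exchangeability, the double sum in \eqref{eq:hit} equals
\[
\sum_ip_i\sum_j\gamma_{j+T}f_{i,j}=\sum_ip_i\sum_k\bg_{k+T}\,x_{i,k}\le(1+\eps)\bigl(1-\R^*(M)\bigr)\le1-\R^*(M)+\eps,
\]
which proves the theorem.
\end{IEEEproof}

Theorems~\ref{th:ach} and~\ref{th:conv} match for large $F$ whenever the permitted edge rate $\D$ lies between $\E|\B|$ and $MF^{-\delta}$ and $P(\D)\to0$. For a Zipf law with exponent $\alpha<1$ and $M\le F$, the last condition is automatic, since $P(F^{1-\delta})=O(F^{-\delta(1-\alpha)})$. No condition on the popularities is needed if every user sees more than $T$ SBSs. The term $P(\D)$ has a simple origin: a user who sees only spies can still download the few most popular files, whatever its request.

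\subsection{Optimal and Popular Content Placement}

A basic optimal solution of \eqref{eq:LP} has at most $F+1$ nonzero variables, slack variables included, and each file accounts for at least one. Hence, all files but at most one are either uncached or encoded entirely with a single dimension $k_i$. In the regime of Theorem~\ref{th:conv}, MDS placements of multiple rates, as considered in \cite{Kum18}, are thus optimal among all codes, up to the splitting of one file. The optimal $k_i$ generally differ between files (see Section~\ref{sec:num}). The optimality of uniform placement in \cite{Kum18} is a property of the protocol used there.

Popular placement replicates the $M$ most popular files. It solves \eqref{eq:LP} for all popularities and cache sizes if and only if
\begin{equation}\label{eq:pop}
k\,\bg_{k+T}\le\bg_{1+T}\qquad\text{for all }k\in[K].
\end{equation}
Indeed, under \eqref{eq:pop} nothing is lost by replacing a fraction $x_{i,k}$ of dimension $k$ with a replicated fraction $x_{i,k}/k$. If \eqref{eq:pop} fails for some $k$, then dimension $k$ is better for equal popularities and $M=F/k$.

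\subsection{Comparison With the No PIR Case}

\begin{corollary}\label{cor:price}
Let $\Nmax>T$ and $c=T+h_{\Nmax-T}$.
\begin{enumerate}
\item On every topology with $T<|\B|\le\Nmax$, and for all popularities, $\R^*(cM)$ is at most the backhaul rate of any scheme with cache size $M$, private or not.
\item For every $c'<c$ and $\delta\in(0,1)$, there is such a topology on which, for equal popularities and $M=F/\Nmax$, all PIR schemes with cache size $c'M$ and $\D\le F^{1-\delta}$ stay above the nonprivate optimum for cache size $M$ by a positive constant as $F\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Since $\sum_i\I(W_i;Z_{\B})\le|\B|M$, \eqref{eq:P} shows that every scheme has $\R\ge1-\E[P(|\B|M)]$. Now go through the library in order of popularity. Replicate the first $(T+1)M$ files and, for $k=2,\ldots,\Nmax-T$, encode the next $M$ files with dimension $k$. This needs a cache size of at most $cM$, and $b$ SBSs privately deliver the first $bM$ files. The first claim follows.

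For the second claim, take $N=\Nmax$ and the exchangeable topology with $\bg_{k+T}=1/k$ for $k\in[K]$. Then $\E|\B|=c$. Without privacy, splitting each file evenly among the SBSs gives $\R=1-c/N$. On the other hand, the objective in \eqref{eq:LP} is $1-\frac1F\sum_{i,k}x_{i,k}/k$, so $\R^*(c'M)\ge1-c'/N$. Theorem~\ref{th:conv} completes the proof.
\end{IEEEproof}

In the last example, the erasure estimate $(|\B|-T)M$ from the introduction exceeds the true savings by the factor $h_{N-T}$.

\section{Backhaul Rate Analysis: Other Topologies}

Theorem~\ref{th:ach} holds for every topology. Thus, in the regime above, $\R^*(M)$ is the best rate that can be guaranteed from the probabilities $\gamma_b$ alone. We now consider placements designed for a known topology.

\subsection{The Square Grid}

Place the SBSs on a square grid whose spacing equals the communication radius, and let the user be uniformly distributed over finitely many of the squares. Given its square, the user sees the two ends of one side, three corners, or all four corners. Sets of the same type are equally likely, and
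\[
\gamma_2=4-\tfrac{2\pi}3-\sqrt3\approx0.1736,\quad\gamma_3=\tfrac\pi3+2\sqrt3-4\approx0.5113,\quad\gamma_4=1+\tfrac\pi3-\sqrt3\approx0.3151,
\]
where in this display $\pi$ is the circle constant. These are the values used in \cite{Kum18}. The topology is not exchangeable, even within one square, because diagonal pairs never occur.

\begin{proposition}\label{prop:grid}
For $T\in\{1,2,3\}$, Theorem~\ref{th:conv} also holds for the square grid.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:scheme} with $\eps'=\eps/4$. It suffices to bound the double sum in \eqref{eq:hit} by $1-\R^*(M)+\eps$ conditionally on each square. For $T\ge2$, only sets of three or four corners enter, and the proof of Theorem~\ref{th:conv} applies to the four corners.

For $T=1$, label the corners $1,2,3,4$ cyclically. By \eqref{eq:pair},
\begin{align*}
4M&\ge\Ent(Z_1)+2\Ent(Z_2)+\Ent(Z_3)\\
&=\I(Z_1;Z_2)+\I(Z_2;Z_3)+\I(Z_1,Z_2;Z_2,Z_3)+\Ent(Z_1,Z_2,Z_3)\\
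&\ge f(\{1,2\})+f(\{2,3\})+f(\{1,2,3\})+f(\{1,2,3,4\})-12\eps'M.
\end{align*}
Let $y_{i,2}\le y_{i,3}\le y_{i,4}$ be the averages of $f_i$ over the sides, over the triples, and over the full square. Averaging over the four rotations gives $\sum_i(2y_{i,2}+y_{i,3}+y_{i,4})/4\le(1+\eps)M$. Set $x_{i,1}=y_{i,2}$ and $x_{i,2}=(y_{i,3}+y_{i,4})/2-y_{i,2}$. After division by $1+\eps$, this point is feasible in \eqref{eq:LP}. Moreover,
\[
\bg_2x_{i,1}+\bg_3x_{i,2}-\sum_{b=2}^4\gamma_by_{i,b}=\tfrac12(\gamma_3-\gamma_4)(y_{i,4}-y_{i,3})\ge0,
\]
and we conclude as in Theorem~\ref{th:conv}.
\end{IEEEproof}

\subsection{General Topologies}

In this subsection, $T=1$, the files are equally popular, and $M=F/r$ for a positive integer $r$. Without privacy, the optimum is $1-\E[\min(1,|\B|/r)]$ on every topology, and an MDS code attains it. With privacy, let
\[
\R_\infty(\pi,r)=\inf_{d<\infty}\ \liminf_{F\to\infty}\ \inf\{\R:\text{PIR schemes with }\D\le d\}.
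\]

A matroid on $[N]$ with rank function $\rho$ is \emph{almost entropic} if $\rho$ is a limit of positive multiples of entropy functions $\cS\mapsto\Ent(Z_{\cS})$. It is \emph{almost multilinear} if $\rho$ is a limit of functions $\cS\mapsto\frac1\ell\dim\mathcal U_{\cS}$, where $\ell$ is a positive integer and $\mathcal U_{\cS}=\sum_{n\in\cS}\mathcal U_n$ for subspaces $\mathcal U_n$ of a vector space \cite{Kuh22}.

\begin{proposition}\label{prop:matroid}
Consider a loopless matroid of rank $r$ on $[N]$ that has a circuit of size $r+1$. Let $\pi$ be uniform on its circuits, and let $\R_0=1-\E[|\B|-1]/r$. Then $\R_\infty(\pi,r)\ge\R_0$. Equality holds if the matroid is almost multilinear, and only if it is almost entropic.
\end{proposition}
\begin{IEEEproof}
All circuits have at least two elements, so Lemma~\ref{lem:scheme} gives $1-\R\le\E[f(\B)]/(rM)$. By \eqref{eq:pair} with $\cS=\cS'$, we have $f(\B)\le(|\B|-1+3\eps)M$. This proves the lower bound.

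Suppose that equality holds. Then there is a sequence of schemes along which $\eps\to0$ and $f(\B)/M\to|\B|-1$ for every circuit $\B$. Along a subsequence, $\Ent(Z_{\cS})/M$ converges to a monotone submodular function $\sigma(\cS)$ with $\sigma(\{n\})\le1$. Apply \eqref{eq:pair} to the sets $\B\setminus\{n\}$, first with $\cS=\cS'$ and then with $\cS\ne\cS'$. This gives
\[
\sigma(\B\setminus\{n\})=\sigma(\B)=|\B|-1\qquad\text{for every circuit $\B$ and every $n\in\B$.}
\]
Hence, adding an element that completes a circuit does not increase $\sigma$. It follows that $\sigma(\cS)=\sigma(\mathcal I)$ whenever $\mathcal I$ is a maximal independent subset of $\cS$. In particular, all bases have the value $\sigma([N])$, and the circuit of size $r+1$ shows that this value is $r$. By subadditivity, $\sigma(\mathcal I)=|\mathcal I|$ for every subset $\mathcal I$ of a basis. Thus $\sigma=\rho$, and the matroid is almost entropic.

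Now suppose that subspaces satisfy $|\dim\mathcal U_{\cS}-\ell\rho(\cS)|\le\xi\ell$ for all $\cS$, with $\xi$ small. We may take the field to be finite. To see this, write bases of the subspaces into one matrix, and reduce the ring generated by its entries and the inverses of its nonzero minors modulo a maximal ideal. The quotient is a finite field, and all ranks are preserved.

Identify $\mathcal U_{[N]}$ with the space of linear forms on one file. Let SBS $n$ store the forms in $\mathcal U_n$ for each file in a fixed set. The cache size allows this set to contain a fraction $1-O(\xi)$ of a large library. For a circuit $\B$, each $\mathcal U_{\B\setminus\{n\}}$ has codimension at most $2\xi\ell$ in $\mathcal U_{\B}$. Their intersection therefore has dimension at least $\ell(|\B|-1-O(\xi))$. The user retrieves a basis of this intersection by Lemma~\ref{lem:lin}, using $v=0$ for uncached files, and obtains complementary forms from the MBS. Then $\D\le N$ and $\R\le\R_0+O(\xi)$.
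\end{IEEEproof}

We use the following result, which is the reduction behind the undecidability theorems of K\"uhne and Yashfe \cite[Sec.~9]{Kuh22} and Yashfe \cite[Sec.~7]{Yas25}. There is a finitely presented group with undecidable word problem, and an algorithm that maps each word to a finite list of matroids of rank three, with two properties. If the word is nontrivial in the group, some matroid in the list is almost multilinear. If it is trivial, none is almost entropic.

\begin{corollary}\label{cor:und}
No algorithm decides, given a topology $\pi$ with rational probabilities and a rational number $\R_0$, whether $\R_\infty(\pi,3)\le\R_0$. This remains true if no user sees more than four SBSs.
\end{corollary}
\begin{IEEEproof}
From each matroid in the list, delete the loops and add a free element $e$, defined by $\rho(\cS\cup\{e\})=\min(\rho(\cS)+1,3)$. The new matroid has a circuit of size four and no larger one. It is almost multilinear if the original is: extend the field, and take for $\mathcal U_e$ a generic $\ell$-dimensional subspace of the sum of the other subspaces. If it is almost entropic, then so is the original. By Proposition~\ref{prop:matroid}, the word is nontrivial if and only if $\R_\infty(\pi,3)\le\R_0$ for one of the resulting instances.
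\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

We evaluate the square grid for a Zipf law with exponent $0.7$, as in \cite{Kum18}, but in the limit $F\to\infty$, where $P(uF)\to u^{0.7\,-\,0.4}=u^{0.3}$ for $u\le1$. For $T=2$ and $T=3$, condition \eqref{eq:pop} holds. Popular placement, which was found numerically to be best for the protocol of \cite{Kum18} in these cases, is therefore asymptotically optimal among all PIR schemes with $\D\le MF^{-\delta}$.

For $T=1$, dimension three is never useful, since $3\bg_4<2\bg_3$. The optimum replicates the first $u_1F$ files and uses dimension two for the next $(u_2-u_1)F$ files. Hence,
\[
\lim_{F\to\infty}\R^*(M)=1-\max\bigl\{\gamma_2u_1^{0.3}+\bg_3u_2^{0.3}:\ 0\le u_1\le u_2\le1,\ u_1+u_2\le2M/F\bigr\},
\]
and $u_1/u_2\approx0.108$ as long as $u_2<1$.

In the scheme of \cite{Kum18} with dimension $k$ and $n$ queries, a cached file costs $\max(0,n-b)/(n-k-T+1)$ on the backhaul when $b$ SBSs are in range. This is at least $1$ if $b<k+T$. The backhaul rate of that scheme is thus at least $1-\max_k\bg_{k+T}P(kM)$, and for the entries of Table~\ref{tab} this value is attained with $n=k+1$.

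\begin{table}[h]
\centering
\caption{Limiting backhaul rate on the square grid for $T=1$ and Zipf exponent $0.7$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
$M/F$ & $1/4$ & $1/2$ & $3/4$\\
\midrule
Optimized scheme of \cite{Kum18} & $0.329$ & $0.174$ & $0.083$\\
Minimum over all PIR schemes with $\D\le MF^{-\delta}$ & $0.279$ & $0.112$ & $0.033$\\
\bottomrule
\end{tabular}
\end{table}

For $M=F/2$, a user who downloads two entire caches of an MDS placement needs no backhaul at all. Thus, the exponent $\delta>0$ in the converse cannot be replaced by an edge rate proportional to $M$.

\section{Conclusion}

For large libraries, exchangeable coverage or the square grid, and an edge rate $\D\le MF^{-\delta}$, we determined the minimum backhaul rate of PIR up to a vanishing term and the popularity of the $\D$ most popular files. In this regime, nonlinear coding, coding across files, and interaction with the SBSs bring no gain over Reed--Solomon codes with rates matched to the popularities. The results do not cover protocols in which the queries depend on an earlier reply of the MBS. They also leave open the exact tradeoff between $\R$ and $\D$. Finally, the threshold $F_0$ obtained from the proof is very large, so the converse gives no useful numerical bound for a library of a few hundred files.

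\section*{Appendix\\Proof of Theorem~\ref{th:common}}

We choose $G$ by maximizing an information functional, in the spirit of Tao's entropic regularity lemma \cite{Tao06}. We then show that any further information delivered by the protocol would give a better choice. The competing variable is a conditionally independent copy of the requested file, a device from the theory of non-Shannon inequalities \cite{Zha98,Mak02}.

A \emph{block of length $r$} for file $i$ is the joint transcript of $r$ runs of the protocol for this file, with independent seeds. It is itself the transcript of a private protocol. We first show that several blocks share almost no information if each is only weakly correlated with every other observation of $\Omega$.

\begin{lemma}\label{lem:blocks}
Let $\Gamma$ be jointly distributed with $\Omega$, and consider blocks $X$ of a fixed length for a fixed file. Suppose that the entropy of a block given its seeds is at most $\Delta$. Suppose also that
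\begin{equation}\label{eq:contract}
\I(X;V|\Gamma)\le\eta\,\I(V;\Omega|\Gamma)
\end{equation}
for every $V$ jointly distributed with $(\Omega,\Gamma)$, when the seeds of $X$ are independent of $(\Omega,\Gamma,V)$. Let $X^1,\ldots,X^J$ be such blocks, whose seeds $\boldsymbol Q=(Q^1,\ldots,Q^J)$ are independent of each other and of $(\Omega,\Gamma)$. Then every $C$ jointly distributed with $(\Omega,\Gamma,\boldsymbol Q)$ satisfies
\[
\I(C;\Omega|\Gamma,\boldsymbol Q)\le2^{J-1}\sum_{a=1}^J\I(C;\Omega|\Gamma,\boldsymbol Q,X^a)+(2\eta)^{J-1}\Delta .
\]
\end{lemma}
\begin{IEEEproof}
Write $\I'$ for mutual information conditioned in addition on $(\Gamma,\boldsymbol Q)$. Under this conditioning, each $X^a$ is a function of $\Omega$. Put $e_j(C)=\sum_{a\le j}\I'(C;\Omega|X^a)$ and $\Delta_j=(2\eta)^{j-1}\Delta$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\I'(C;\Omega)\le2^{j-1}e_j(C)+\Delta_j\qquad\text{for all }C.
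\end{equation}
For $j=1$, we have $\I'(C;\Omega)=\I'(C;X^1)+e_1(C)\le\Delta+e_1(C)$.

Assume \eqref{eq:ind} for some $j<J$, and let $C^*$ maximize $\I'(C;\Omega)-2^je_j(C)$. This is a separate problem for each value of $(\Gamma,\boldsymbol Q)$, and each has a maximizer by the support lemma \cite[App.~C]{ElG11} and compactness. These problems do not depend on $Q^{j+1},\ldots,Q^J$. We may therefore generate $C^*$ from $(\Omega,\Gamma,Q^1,\ldots,Q^j)$ with independent randomness.

The maximum is nonnegative, so $2^{j-1}e_j(C^*)\le\frac12\I'(C^*;\Omega)$. Inserting this in \eqref{eq:ind} gives $\I'(C^*;\Omega)\le2\Delta_j$. Next, apply \eqref{eq:contract} to $X^{j+1}$ and $V=(C^*,Q^1,\ldots,Q^j)$. Since $Q^{j+1},\ldots,Q^J$ are independent of $(\Omega,\Gamma,V)$,
\begin{equation}\label{eq:small}
\I'(X^{j+1};C^*)\le\I(X^{j+1};V|\Gamma)\le\eta\,\I(V;\Omega|\Gamma)=\eta\,\I'(C^*;\Omega)\le\Delta_{j+1}.
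\end{equation}

Now let $C$ be arbitrary, and take $C^*$ conditionally independent of $C$ given $(\Omega,\Gamma,\boldsymbol Q)$. The pair $(C^*,C)$ does not have a larger objective than $C^*$. By the chain rule and then the conditional independence,
\[
\I'(C;\Omega|C^*)\le2^j\sum_{a\le j}\I'(C;\Omega|X^a,C^*)\le2^je_j(C).
\]
By \eqref{eq:small} and data processing,
\[
\I'(C;C^*)\le\I'(X^{j+1};C^*)+\I'(C;C^*|X^{j+1})\le\Delta_{j+1}+\I'(C;\Omega|X^{j+1}).
\]
As $\I'(C;\Omega)\le\I'(C;C^*)+\I'(C;\Omega|C^*)$, the last two displays give \eqref{eq:ind} for $j+1$.
\end{IEEEproof}

\emph{Parameters.} Below, $\cS$ ranges over the $m=\binom bT$ subsets of $\B$ of size $b-T$. Choose
\[
J=\lfloor1/\delta\rfloor+1,\qquad\lambda=1+b/\eps,\qquad t=\bigl\lceil\lambda mJ2^{J}(b+1)/\eps\bigr\rceil,\qquad s=J^t.
\]
None of these depends on $F$ or on the protocol. Further, set $\Delta=sMF^{-\delta}$ and $\eta=\lambda msF^{-\delta}$. A block of length at most $s$ has entropy at most $\Delta$ given its seeds, and $m\Delta/\eta=M/\lambda$.

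\emph{Choice of $G$.} For random variables $G$ and $(Y_{\cS})_{\cS}$ jointly distributed with $\Omega$, put $\Gamma_{\cS}=(Z_{\cS},G,Y_{\cS})$ and
\[
\Phi=\frac1\lambda\,\I(G;\Omega)-\sum_{\cS}\I(G,Y_{\cS};\Omega|Z_{\cS})-\frac1\eta\sum_{\cS}\I(\bar X;\Omega|\Gamma_{\cS}).
\]
Here, $\bar X$ is a block of length $s$ whose seeds are independent of all other variables. By Lemma~\ref{lem:view}, \emph{$\Phi$ is the same for whichever file $\bar X$ is run}. One maximizer will therefore serve all $F$ files.

The maximum of $\Phi$ is attained. Indeed, up to a constant, the two terms indexed by $\cS$ are the average of a continuous function of the posterior distribution of $\Omega$ given $(G,Y_{\cS})$. The support lemma, applied for each value of $G$, bounds the alphabet of each $Y_{\cS}$. A second application bounds the alphabet of $G$, and compactness gives a maximizer. Fix one.

Constant variables give $\Phi\ge-m\Delta/\eta=-M/\lambda$. Let $A=\sum_{\cS}\I(G,Y_{\cS};\Omega|Z_{\cS})$. For any $\cS$, we have $\I(G;\Omega)\le\Ent(Z_{\cS})+\I(G;\Omega|Z_{\cS})\le(b-1)M+A$. Hence, $A\le(bM+A)/\lambda$, that is, $A\le\eps M$. This proves \eqref{eq:G1}.

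\emph{Two consequences of maximality.} Let $V$ be any further random variable, and take the seeds of $\bar X$ independent of it as well. Then
\[
\I(\bar X;\Omega|\Gamma_{\cS})-\I(\bar X;\Omega|\Gamma_{\cS},V)=\I(\bar X;V|\Gamma_{\cS})\ge0.
\]
Replacing $G$ by $(G,V)$ cannot increase $\Phi$, and so
\begin{equation}\label{eq:tensor}
\I(V;\Omega|G)\le\lambda\sum_{\cS}\I(V;\Omega|\Gamma_{\cS}).
\end{equation}
Replacing a single $Y_{\cS}$ by $(Y_{\cS},V)$ cannot increase $\Phi$ either, and so $\I(\bar X;V|\Gamma_{\cS})\le\eta\,\I(V;\Omega|\Gamma_{\cS})$. Thus, Lemma~\ref{lem:blocks} applies with $\Gamma=\Gamma_{\cS}$, for every $\cS$, every file, and every block length up to $s$.

\emph{Choice of the block length.} From now on, all seeds are independent of $(\Omega,G,(Y_{\cS})_{\cS})$. Let $\varphi_i(r)$ be the conditional mutual information, given $G$, between $W_i$ and a block of length $r$ for file $i$. Let $\varphi(r)=\sum_i\varphi_i(r)$. We have to show that $\varphi(1)\le\eps M$. The function $\varphi$ is nondecreasing. By data processing, the independence of the files, and \eqref{eq:G1},
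\[
\varphi(r)\le\sum_i\I(W_i;Z_{\B},G)\le\I(\Omega;Z_{\B},G)\le(b+1)M.
\]
Hence, some $r\in\{1,J,\ldots,J^{t-1}\}$ satisfies
\begin{equation}\label{eq:sat}
\varphi(Jr)-\varphi(r)\le(b+1)M/t.
\end{equation}

\emph{The competing variable.} Fix a file $i$. Let $\boldsymbol X=(X^1,\ldots,X^J)$ consist of $J$ blocks of length $r$ for this file, with independent seeds $\boldsymbol Q$. Draw $C$ from the conditional distribution of $W_i$ given $(\boldsymbol X,G)$, independently of everything else. Then $(C,\boldsymbol X,G)$ and $(W_i,\boldsymbol X,G)$ have the same distribution. Since $\boldsymbol X$ is a function of $(\Omega,\boldsymbol Q)$,
\[
\Ent(C|\Omega,\Gamma_{\cS},\boldsymbol Q)=\Ent(C|\Omega,G,\boldsymbol Q)=\Ent(W_i|\boldsymbol X,G).
\]
Also, $\Ent(C|G,\boldsymbol Q)=\Ent(W_i|G)$, because $\boldsymbol Q$ is a part of $\boldsymbol X$ that is independent of $(W_i,G)$. It follows that
\begin{align*}
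\I(C;\Omega|G,\boldsymbol Q)&=\Ent(W_i|G)-\Ent(W_i|\boldsymbol X,G)=\varphi_i(Jr),\\
\I(C;\Omega|\Gamma_{\cS},\boldsymbol Q,X^a)&\le\Ent(W_i|X^a,G)-\Ent(W_i|\boldsymbol X,G)=\varphi_i(Jr)-\varphi_i(r)
\end{align*}
for all $\cS$ and all $a\in[J]$. We apply \eqref{eq:tensor} with $V=(C,\boldsymbol Q)$, and then Lemma~\ref{lem:blocks}, to obtain
\[
\varphi_i(Jr)\le\lambda\sum_{\cS}\I(C;\Omega|\Gamma_{\cS},\boldsymbol Q)\le\lambda m\Bigl(J2^{J-1}\bigl(\varphi_i(Jr)-\varphi_i(r)\bigr)+(2\eta)^{J-1}\Delta\Bigr).
\]
Summing over the $F$ files and using \eqref{eq:sat} and the choice of $t$,
\[
\varphi(1)\le\varphi(Jr)\le\frac{\eps M}2+2^{J-1}(\lambda ms)^JF^{1-J\delta}M.
\]
Since $J\delta>1$, the last term is at most $\eps M/2$ once $F$ exceeds a threshold that depends only on $b$, $T$, $\eps$, and $\delta$. This proves \eqref{eq:G2}.\hfill$\blacksquare$

\end{document}
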